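# Reducing Certified Regression to Deletion Stability for Learners with Additive Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified regressors resist poisoning by taking the median of submodels trained on small blocks of data. They cannot exploit the stability of the model trained on all $n$ instances, and checking that stability against $R$ deletions by retraining takes about $n^R$ fits. We give a polynomial-time alternative for learners that see their training set only through $K$ sums. Ridge regression on $d$ features is such a learner, with $K=O(d^2)$.

Suppose a prediction stays in an interval whenever training weight $M$ is removed and the sums are perturbed by at most $\gamma$. We construct a median ensemble that, with high probability, certifies this interval against $R$ arbitrary insertions and deletions, where $M=O(RKL^4)$. Here $L$ is logarithmic in $n$, $K$, $1/\gamma$, and a bound on the clean statistics. No data distribution is assumed, and poison may be unbounded. This certificate uses Monte Carlo sampling, and a deterministic one costs a further factor $\sqrt K$.

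When the map from sums to predictions is a black box evaluated $Q$ times, a factor $K/\log Q$ is necessary, provided $R,K\gtrsim\log Q$ and $n\ge RK$. Replacing the learner by an ensemble is also necessary: the same guarantee for ridge regression itself would imply $\mathrm P=\mathrm{NP}$.

## 1 Introduction

A *poisoning attack* edits a training set in order to control a chosen prediction. A *certified defense* proves that the prediction stays in a stated interval under any $R$ edits. Hammoudeh and Lowd [HL23] obtain such proofs for arbitrary regressors by taking the median of submodels trained on random blocks. Their basic analysis makes the *unit-cost assumption*, under which one edit to a block may change its submodel arbitrarily. Radius $R$ then forces blocks of size $O(n/R)$, and small blocks give inaccurate submodels.

A model can be far more stable than the unit-cost analysis shows. To use this stability, [HL23] retrain on every subset reachable by a given number of deletions. The cost is exponential in that number, and insertions are not covered. Their paper ends by asking for efficient ways to certify beyond unit cost.

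We give one for *additive learners*, whose output depends only on $K$ sums over the training set. Our *key insight* is that a defense can benefit from a learner's stability without verifying it. We build an ensemble with two properties.

- Any $R$ edits change only a small fraction of the submodels, whatever the learner does. This makes vote counting sound.
- Up to a numerical tolerance, each submodel is the full-data model after deleting weight about $RK$. If the learner is stable under such deletions, the submodels agree and the vote succeeds.

Our contributions are as follows.

1. We convert stability under fractional deletions into certified robustness against insertions and deletions, in polynomial time. The radius loses a factor $O(KL^4)$ with a Monte Carlo certificate and $O(K^{3/2}L^4)$ with a deterministic one (Theorem 5).
2. For ridge regression, we show that stability under ordinary deletions suffices, at the price of an arbitrarily small widening of the interval (Corollary 6). To our knowledge, no earlier polynomial-time certificate is guaranteed to come within a factor $\mathrm{poly}(d,L)$ of ridge's true deletion radius on worst-case data.
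3. We prove that the factor $K$ is optimal up to logarithms when the map from sums to predictions is a black box (Theorem 8).
4. We prove that it is NP-hard to distinguish ridge predictions that survive all deletions from those broken by $n^\varepsilon$ deletions (Theorem 9).

All proofs are in the supplemental materials.

## 2 Preliminaries

**Notation** Let $[k]=\{1,\dots,k\}$, let $\|\cdot\|$ be the Euclidean or operator norm, and let $\preceq$ be the positive semidefinite order. For positive definite $\Sigma$, write $\|v\|_\Sigma=(v^\top\Sigma^{-1}v)^{1/2}$. A training set $S$ is a finite multiset of instances $z_i\in\mathcal Z$. Intervals are closed and may be unbounded.

An *additive learner* consists of a known map $\phi:\mathcal Z\to\mathbb R^K$ and an arbitrary Borel map $\psi:\mathbb R^K\to\mathbb R$. Writing $\phi_i=\phi(z_i)$, its prediction at the test point $x_{\rm te}$ is $\psi(\sum_i\phi_i)$. Thus $\psi$ both fits the model and evaluates it.

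For ridge regression with penalty $\lambda>0$, the vector $\phi(x,y)$ lists the upper triangle of $xx^\top$ and the entries of $yx$. Then $K=d(d+3)/2$ and
$$\psi(V,u)=x_{\rm te}^\top(\lambda I+V)^{-1}u,$$
taken to be zero if the matrix is singular.

**Threat Model** An *edit* inserts an arbitrary instance or deletes an existing one. The attacker knows the data, the test point, the defense, and the defense's random seed. Monte Carlo certificates use fresh coins drawn after the attack.

**Our Objective** We compare certified robustness with the following property of the original learner.

**Def. 1 (Deletion Stability).** The *deletion polytope* of $S$ is
$$\mathcal D_M(S)=\Big\{\sum_i w_i\phi_i:\ 0\le w_i\le1,\ \sum_i(1-w_i)\le M\Big\}.$$
A prediction is *$(M,\gamma)$-stable in an interval $\mathcal I$ on $S$* if $\psi(v)\in\mathcal I$ for every $v$ within distance $\gamma$ of $\mathcal D_M(S)$.

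We want a regressor whose certificates are always valid, and which certifies $\mathcal I$ against $R$ edits whenever the original prediction is $(M,\gamma)$-stable in $\mathcal I$. The ratio $M/R$ should be as small as possible.

### 2.1 Parameters and Seeds

The defender fixes integers $1\le R\le n$, a bound $B\ge1$, and a tolerance $\gamma\in(0,1]$. These are not recomputed after edits. For a sufficiently large absolute constant $C$, put
$$L=\lceil C\ln(enKB/\gamma)\rceil .$$
A training set is *admissible* if it has at most $n$ instances, each with $\|\phi_i\|\le B$. Only the clean set needs to be admissible.

Repeated instances are distinguished by numbering their copies. The *seed* consists of hash values $h_s(z)\in[0,1)$, one for each step $s$ and numbered instance $z$, and offsets $U_1,\dots,U_K\in[0,1)$. Certificates are valid for every seed. To show that they succeed, we take these values to be independent, uniform, and independent of the clean set, just as [HL23] use a uniformly random partition.

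Running times count real arithmetic operations, square roots, roundings, and evaluations of $\phi$, $\psi$, and the hashes.

## 3 Related Work

Earlier methods fall into three groups, according to how much they know about the learner.

**Certified Ensembles** Partition aggregation [LF21], bagging [JCG21], and finite aggregation [WLF22] vote over random subsets. The reduction in [HL23] extends voting certificates to regression. Median smoothing [Chi+20] does the same for test-time attacks. We keep the median and the vote count, and change how submodels are formed.

**Black-Box Deletion Stability** Resilience [SCV18] turns stability under deletions into robustness against general corruption, although the generic estimator is inefficient. In differential privacy, [FDY22, Lin+25] give accuracy guarantees in terms of a function's values on large subsets. For general functions, these guarantees require exponentially many evaluations. Steinke and Steinke [SS26] trade the number of evaluations against subset size, and discuss subsequent polynomial-time work for monotone statistics. We assume additivity, but neither monotonicity nor continuity.

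**Auditing Specific Models** Broderick et al. [BGM20] introduced influence-based audits for small deletions. Moitra and Rohatgi [MR23] study fractional deletions for least squares, with algorithms exponential in the dimension and a conditional lower bound for exact computation. Polynomial-time audits [FH23, RH25] give valid bounds, but do not guarantee tightness on every dataset. Stable least-squares estimators [Bro+24] are accurate under leverage and residual conditions. Other certificates restrict the attacker to labels [Ros+20, Moh+26] or solve mixed-integer programs [Sos+26].

Our construction borrows several tools. Its matrix update is a sampled version of Tyler's iteration [Tyl87]. Sampling only violators follows Clarkson [Cla95] and resembles online row sampling [CMP16]. Adapting an ellipsoid to the data appears in outlier removal [DV04] and private preconditioning [Kam+19]. Matching sums by linear reweighting is survey calibration [DS92], and shifted grids are standard in replicable estimation [Imp+22]. The lower bound uses small-set expansion, as in [MNP07].

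## 4 Warmup: What Voting Does and Does Not Need

The median certificate of [HL23] uses only the fact that few votes change. We restate it for distributions of votes.

**Lemma 2.** *Let two distributions on $\mathbb R$ have total variation distance at most $1/8$. If the first gives an interval $\mathcal I$ probability greater than $5/8$, then every median of the second lies in $\mathcal I$.*

Random blocks make few votes change, but they introduce sampling error. For example, take $n$ labels, half equal to $+1$ and half to $-1$. Let the learner predict the absolute value of their mean, so $K=2$. For $1\le M\le n/4$, this prediction is $(M,1)$-stable in $[0,4M/n]$.

Now form a block by keeping each instance with probability $1/q$, where $2\le q\le cn$ and $c$ is a small constant. By the Berry–Esseen theorem, its prediction exceeds $c/\sqrt n$ with probability at least $9/10$. For $M=c\sqrt n/5$, Markov's inequality shows that the median of such submodels misses the interval with probability at least $4/5$. The original model survives order $\sqrt n$ deletions, while the ensemble fails with no attack at all.

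We therefore use random samples only to decide how instances are weighted. Every submodel sums over the whole training set.

## 5 Stable Points of the Deletion Polytope

The construction grows an ellipsoid until it contains almost all the $\phi_i$, clips the remaining vectors, and adds noise shaped like the ellipsoid. The noise hides edits. Because the ellipsoid grows only in directions supported by many instances, the same noise could also have been produced by slightly reweighting those instances.

### 5.1 Growing the Ellipsoid

Fix a noise scale $\sigma\in[8R,\,32R\sqrt K]$ and put
$$n_*=4\sigma KL^4,\qquad \gamma_0=\frac{\gamma}{\sigma L\sqrt K}.$$
There is one *epoch* for each integer $e\ge0$ with $n_e:=n/2^e\ge n_*$, taken in increasing order of $e$. Each epoch has $L$ steps. Number all steps $s=0,\dots,m-1$, so that $m\le L^2$. For a step in epoch $e$, set
$$a_s=K/n_e,\qquad p_s=a_sL^3/2.$$
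Summing a geometric series gives
$$\sum_s a_s\le\frac1{2\sigma L^3},\qquad \sum_sp_s\le\frac1{32R}. \tag{1}$$

Let $T$ be the least odd integer with $T\ge32RL^2$. For each $t\in[T]$, perform the following *run*.

1. Start from $\Sigma_0=\gamma_0^2I$.
2. At step $s$, define the clipping factor $c_s(z)=1/\max\{1,\|\phi(z)\|_{\Sigma_s}\}$. Call $z$ *outside* if $c_s(z)<1$, and *sampled* if the fractional part of $h_s(z)+t/T$ is less than $p_s$. Update
$$\Sigma_{s+1}=\Sigma_s+\frac2{L^3}\sum_{\substack{z\in S\text{ outside}\\ \text{and sampled}}}c_s(z)^2\,\phi(z)\phi(z)^\top .$$
3. After the last step, define $c_m$ from $\Sigma_m$ in the same way, and set
$$b(z)=c_m(z)-\sigma L\sum_{s<m:\ z\text{ outside at step }s}a_sc_s(z). \tag{2}$$
4. Return $v_t=\sum_{z\in S}b(z)\phi(z)$ and the Cholesky factor $F_t$ of $\Sigma_m$.

The subtraction in Eq. (2) leaves room to adjust weights in both directions. The next lemma shows that this room is enough to absorb the noise.

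**Lemma 3.** *Let $S$ be admissible and fix $t$. Conditionally on the hashes, let $g\in\mathbb R^K$ have independent coordinates with $\mathbb Ee^{\alpha g_k}\le e^{\alpha^2/2}$ for all real $\alpha$. With probability at least $1-e^{-L/20}$, the vector $v_t+\sigma F_tg$ is within distance $\gamma$ of $\mathcal D_M(S)$, where $M=6\sigma KL^4$.*

*Proof sketch.* If many instances remained outside for a whole epoch, the ellipsoid would grow geometrically in some direction, contradicting the bound $B$. Hence the bound on the number of outside instances halves in each epoch. The noise attributable to one step can be spread over all instances outside at that step, at total weight $O(\sigma KL)$.

### 5.2 Two Ensembles

Each submodel is a vector $v\in\mathbb R^K$ and predicts $\psi(v)$. The ensemble's prediction $f(S)$ is the lower median of these predictions.

**Gaussian Ensemble** Take $\sigma=8R$. A random submodel is $v_t+\sigma F_tg$, where $t$ is uniform in $[T]$ and $g\sim N(0,I)$.

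**Grid Ensemble** Take $\sigma=32R\sqrt K$, and let $J$ be the least odd integer with $J\ge32K$. For $(t,j)\in[T]\times[J]$, put $y=F_t^{-1}v_t$ and $o_k=U_k+j/J$. The submodel is $F_t\tilde y$, where
$$\tilde y_k=\sigma\big(\lfloor y_k/\sigma+o_k\rfloor-o_k+\tfrac12\big). \tag{3}$$

**Lemma 4.** *Fix any seed and any two training sets within $r\le R$ edits. The distributions of their Gaussian submodels have total variation distance at most $r/(8R)$. At most $1/8$ of their grid submodels differ.*

## 6 Certified Regression Beyond Unit Cost

Lemmas 2 and 4 make the vote count valid. Lemma 3 makes it succeed.

**Theorem 5.** *Consider an additive learner, with parameters as in Sec. 2.1. Put $M=48RKL^4$ for the Gaussian ensemble and $M=192RK^{3/2}L^4$ for the grid ensemble.*

*(a) For every seed, map $\psi$, interval $\mathcal I$, and training set $\tilde S$, the following holds. If more than $5/8$ of the submodels on $\tilde S$ predict in $\mathcal I$, then $f(S')\in\mathcal I$ for every $S'$ within $R$ edits of $\tilde S$.*

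*(b) Let $S$ be admissible. With probability at least $1-1/(100n)$ over the seed, the following holds simultaneously for all $\psi$ and $\mathcal I$. If the prediction is $(M,\gamma)$-stable in $\mathcal I$ on $S$, then at least $13/16$ of the submodels predict in $\mathcal I$, both on $S$ and on every set within $R$ edits of $S$.*

The certifier accepts $\mathcal I$ when at least $3/4$ of the votes lie in it. By part (b), it succeeds even if the defender receives an already poisoned version of $S$.

For the grid ensemble, all votes are counted, and an accepted certificate is never wrong. For the Gaussian ensemble, the certifier draws $\lceil128\ln(1/\beta)\rceil$ votes. By Hoeffding's inequality, it accepts a false certificate with probability at most $\beta$. It rejects in case (b) with probability at most $\beta$.

### 6.1 Ridge Regression

Def. 1 allows fractional deletions and small perturbations. For ridge regression, both follow from the property that [HL23] check by exhaustive retraining.

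**Corollary 6.** *Let $\lambda,\delta>0$, and let $S$ have at most $n$ instances, each with $\|(x_i,y_i)\|^2\le B$. Set*
$$\gamma=\min\Big\{1,\ \frac\lambda4,\ \frac{\delta\lambda}{2(1+2nB/\lambda)}\Big\}.$$
*Suppose the ridge prediction lies in $[\xi_{\rm l},\xi_{\rm u}]$ after every deletion of at most $M+K+1$ instances. Then it is $(M,\gamma)$-stable in*
$$\big[\xi_{\rm l}-\delta\|x_{\rm te}\|,\ \xi_{\rm u}+\delta\|x_{\rm te}\|\big].$$
*Theorem 5 therefore certifies this interval against $R$ edits, given stability under $O(Rd^2L^4)$ deletions for the Gaussian ensemble or $O(Rd^3L^4)$ deletions for the grid ensemble.*

A single unbounded insertion can move a ridge prediction arbitrarily. The ensemble thus has robustness to insertions that the original model lacks.

### 6.2 Learners with Several Passes

Histogram-based boosting and full-batch gradient descent compute sums repeatedly, choosing each new $\phi$ from the earlier sums. The construction extends to such learners under a stronger hypothesis, in which the deletions may differ between passes.

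**Corollary 7.** *Let a learner make $P$ passes with $K$ statistics each, where $PR\le n$. Suppose $S$ is admissible for every $\phi$ the learner can choose. Suppose also that its prediction lies in $\mathcal I$ whenever each pass receives a vector within $\gamma$ of that pass's polytope $\mathcal D_M(S)$, where $M=48PRKL^4$. Answer each pass with a Gaussian submodel for radius $PR$, using independent seeds. The resulting median regressor satisfies the conclusions of Theorem 5 at radius $R$.*

### 6.3 Computational Complexity

One run takes $O(L^2(|S|K^2+K^3))$ operations, and there are $O(RL^2)$ runs. They do not depend on $\psi$ or the test point. The Gaussian certifier evaluates $\psi$ only $O(\log(1/\beta))$ times. The grid certifier evaluates it $O(RKL^2)$ times.

## 7 On the Tightness of the Reduction

### 7.1 The Factor $K$

Consider any defense that knows $\phi$ and whose certifier makes at most $Q\ge1$ adaptive calls to $\psi$. It may be randomized and use unlimited time, and its regressor need not be an ensemble. We require two properties.

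- *Soundness.* Fix $\psi$, $\mathcal I$, $S$, and a set $S'$ obtained from $S$ by at most $R$ deletions. The probability that the certifier accepts $\mathcal I$ on $S$ while the regressor predicts outside $\mathcal I$ on $S'$ is at most $1/10$.
- *Completeness.* If $|S|=n$ and the prediction is $(M,1)$-stable in $\mathcal I$, the certifier accepts with probability at least $9/10$.

**Theorem 8.** *Let $R,K\ge400\ln(2Q)$ and $n\ge RK$. There is a map $\phi$ into $\{0,1\}^K$ with $\|\phi\|\le1$ for which every sound and complete defense has*
$$M\ge\frac{RK}{7680\ln(2Q)}.$$

The Gaussian ensemble meets both requirements with constant $Q$. In this range of parameters, the optimal ratio $M/R$ for polynomially many calls is therefore $K$, up to logarithmic factors.

### 7.2 Certifying the Original Model

Corollary 6 certifies an ensemble of ridge fits. One might prefer to certify the single full-data fit, at least against deletions.

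**Theorem 9.** *Fix $\varepsilon>0$. For ridge regression with $\lambda=1$, $d\le n^\varepsilon$, and rational data of polynomially bounded magnitude, it is NP-hard to distinguish the following cases for a given threshold $\xi$:*

1. *Every subset of $S$ gives a prediction at most $\xi-1/4$.*
2. *Some deletion of at most $d$ instances gives a prediction at least $\xi+1/4$.*

In the first case, Corollary 6 certifies $(-\infty,\xi]$ at radius $d$. A sound, deterministic, polynomial-time certifier with this guarantee for the original fit would distinguish the two cases, and so imply $\mathrm P=\mathrm{NP}$.

## 8 Conclusions

For additive learners, deletion stability can be turned into a certificate against insertions and deletions in polynomial time. The loss is the number of statistics, up to logarithms, and this is optimal for black-box $\psi$. The conversion works even where verifying the original model's stability is NP-hard.

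These results are theoretical. We have not optimized the constants or run experiments, and the radius must be chosen before training. Two quantitative questions remain open. Can deterministic polynomial-time certificates avoid the extra factor $\sqrt K$? Can the algebra of ridge regression, which Theorem 8 does not address, reduce its factor $d^2$?

## References

[AN06] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[BGM20] T. Broderick, R. Giordano, and R. Meager. An automatic finite-sample robustness metric. arXiv:2011.14999.

[Bro+24] G. Brown et al. Insufficient statistics perturbation: Stable estimators for private least squares. *COLT*, 2024.

[Chi+20] P. Chiang et al. Detection as regression: Certified object detection with median smoothing. *NeurIPS*, 2020.

[Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

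[CMP16] M. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

[DS92] J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *JASA*, 1992.

[DV04] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.

[FDY22] J. Fang, W. Dong, and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.

[FH23] D. Freund and S. Hopkins. Towards practical robustness auditing for linear regression. Preprint, 2023.

[HL23] Z. Hammoudeh and D. Lowd. Reducing certified regression to certified classification for general poisoning attacks. *SaTML*, 2023. arXiv:2208.13904.

[Imp+22] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[JCG21] J. Jia, X. Cao, and N. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. *AAAI*, 2021.

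[Kam+19] G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

[LF21] A. Levine and S. Feizi. Deep partition aggregation: Provable defense against general poisoning attacks. *ICLR*, 2021.

[Lin+25] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.

[MNP07] R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*, 2007.

[Moh+26] A. Mohgaonkar et al. Exact certification of neural networks and partition aggregation ensembles against label poisoning. arXiv:2604.11416.

[MR23] A. Moitra and D. Rohatgi. Provably auditing ordinary least squares in low dimensions. *ICLR*, 2023.

[ODo14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[RH25] I. Rubinstein and S. Hopkins. Robustness auditing for linear regression: To singularity and beyond. *ICLR*, 2025.

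[Ros+20] E. Rosenfeld, E. Winston, P. Ravikumar, and J. Z. Kolter. Certified robustness to label-flipping attacks via randomized smoothing. *ICML*, 2020.

[SCV18] J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[Sos+26] P. Sosnin et al. Exact certification of data-poisoning attacks using mixed-integer programming. arXiv:2602.16944.

[SS26] G. Steinke and T. Steinke. Privately estimating black-box statistics. *COLT*, 2026. arXiv:2510.00322.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[Tyl87] D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.

[WLF22] W. Wang, A. Levine, and S. Feizi. Improved certified defenses against data poisoning with (deterministic) finite aggregation. *ICML*, 2022.

---

# Supplemental Materials

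## A Standard Inequalities

**Matrix Chernoff [Tro12].** Let independent positive semidefinite $K\times K$ matrices have norm at most $1/L$, and let their expectations sum to $I$. Their sum lies between $I/2$ and $3I/2$, except with probability at most $2Ke^{-L/12}$.

**Hypercontractivity [ODo14, Ch. 9].** On the uniform cube $\{0,1\}^k$, let $\mathrm T_\rho$ be the operator that averages over independent coordinate flips of probability $(1-\rho)/2$, where $0\le\rho\le1$. Then $\|\mathrm T_\rho F\|_2\le\|F\|_{1+\rho^2}$ for every real function $F$.

## B Proofs for the Main Paper

### Proof of Lemma 2

The second distribution gives $\mathcal I$ probability greater than $1/2$. A point outside $\mathcal I$ has more than half the mass strictly on one side of it, so it is not a median. ∎

### Proof of Lemma 3

For $0\le s\le m$, write $c_{s,i}=c_s(z_i)$ and $X_s=\{i:c_{s,i}<1\}$. The matrices $\Sigma_s$ increase with $s$. Hence the factors $c_{s,i}$ increase and the sets $X_s$ shrink. Define
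$$G_s=a_s\sum_{i\in X_s}c_{s,i}^2\phi_i\phi_i^\top,\qquad W=\gamma_0^2I+\sum_{s<m}G_s .$$

**Step 1: Each update is close to its expectation.** Condition on the hashes before step $s$. For $i\in X_s$, the vector $q_i=c_{s,i}\Sigma_s^{-1/2}\phi_i$ has unit length and is sampled independently with probability $p_s$. Let $Y$ be the sum of $q_iq_i^\top$ over sampled $i\in X_s$.

Adjoin $L$ deterministic summands equal to $I$, and conjugate every summand by $(\mathbb EY+LI)^{-1/2}$. Each now has norm at most $1/L$. By the matrix Chernoff bound, except with probability $2Ke^{-L/12}$,
$$\tfrac12\mathbb EY-\tfrac L2I\ \preceq\ Y\ \preceq\ \tfrac32\mathbb EY+\tfrac L2I.$$
Conjugating by $\Sigma_s^{1/2}$ and multiplying by $2/L^3$ gives
$$(1-L^{-2})\Sigma_s+\tfrac12G_s\ \preceq\ \Sigma_{s+1}\ \preceq\ (1+L^{-2})\Sigma_s+\tfrac32G_s. \tag{4}$$
Assume from now on that Eq. (4) holds at every step. Since $m\le L^2$, iterating its upper bound yields
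$$\Sigma_m\preceq5W. \tag{5}$$

**Step 2: Epoch $e$ ends with at most $n_e/2$ instances outside.** Suppose instead that the set $X$ of instances outside at its end has $|X|>n_e/2$. These instances were outside throughout the epoch. For positive definite $A$, define
$$\Psi(A)=\frac1{|X|}\sum_{i\in X}\frac{\phi_i\phi_i^\top}{\phi_i^\top A^{-1}\phi_i}.$$
This map is continuous, order preserving, and homogeneous of degree one. It satisfies $\operatorname{tr}(A^{-1}\Psi(A))=1$ and $\operatorname{tr}\Psi(A)\le\|A\|$.

At every step of the epoch, $G_s\succeq(K/2)\Psi(\Sigma_s)$. By Eq. (4),
$$\Sigma_{s+1}\succeq(1-L^{-2})\Sigma_s+\tfrac K4\Psi(\Sigma_s). \tag{6}$$

We next find an approximate eigenvector of $\Psi$. For $\epsilon>0$, the map
$$A\mapsto\frac{\Psi(A)+\epsilon I}{\operatorname{tr}(\Psi(A)+\epsilon I)}$$
sends the nonempty compact convex set $\{A:\operatorname{tr}A=1,\ A\succeq\frac{\epsilon}{1+K\epsilon}I\}$ continuously into itself. Brouwer's theorem gives a matrix $A$ in this set with $\Psi(A)+\epsilon I=\mu A$ for some scalar $\mu$. Multiplying by $A^{-1}$ and taking traces shows that $\mu\ge1/K$. Therefore
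$$K\Psi(A)\succeq A-K\epsilon I.$$

At the start of the epoch, $\Sigma_s\succeq\gamma_0^2I\succeq\gamma_0^2A$. If $\Sigma_s\succeq\tau A$, then Eq. (6) and $L\ge5$ give
$$\Sigma_{s+1}\succeq\tau\big(\tfrac65A-\tfrac{K\epsilon}4I\big).$$
Using $I\preceq\gamma_0^{-2}\Sigma_{s+1}$, we obtain
$$\Sigma_{s+1}\succeq\frac{(6/5)\tau}{1+\tau K\epsilon/(4\gamma_0^2)}\,A .$$
Iterate this through the $L$ steps, take traces, and let $\epsilon\to0$. The matrix at the end of the epoch has trace at least $\gamma_0^2(6/5)^L$.

On the other hand, every update adds trace at most $2nB^2/L^3$, so every $\Sigma_s$ has trace at most $K+nB^2$. Since $\gamma_0\ge\gamma/(32nKL)$, the two bounds contradict each other when $C$ is large. This proves the claim.

Together with $|X_0|\le n$, the claim gives
$$a_s|X_s|\le K\quad(s<m),\qquad |X_m|<n_*. \tag{7}$$
The second inequality also holds when there are no epochs, because then $n<n_*$.

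**Step 3: The noise is a small reweighting.** Condition on all hashes and put $\zeta=\sigma F_tg$. For $s<m$ and $i\in X_s$, let
$$\omega_{s,i}=c_{s,i}\,\phi_i^\top W^{-1}\zeta .$$
Expanding $\zeta=WW^{-1}\zeta$ gives
$$\zeta=\gamma_0^2W^{-1}\zeta+\sum_{s<m}\sum_{i\in X_s}a_sc_{s,i}\omega_{s,i}\phi_i. \tag{8}$$

By Eq. (5), $\Sigma_m\preceq5W$ and $W^{-1}\preceq5\Sigma_m^{-1}\preceq5\Sigma_s^{-1}$. Thus $\omega_{s,i}$ is sub-Gaussian with variance parameter
$$\sigma^2c_{s,i}^2\,\phi_i^\top W^{-1}\Sigma_mW^{-1}\phi_i\le25\sigma^2c_{s,i}^2\|\phi_i\|_{\Sigma_s}^2=25\sigma^2 .$$
Except with probability $2nL^2e^{-L^2/50}+2Ke^{-L^2/10}$, we therefore have $|\omega_{s,i}|\le\sigma L$ for all $s,i$, and also $\|g\|\le L\sqrt{K/5}$. Assume these bounds.

Since $W\succeq\gamma_0^2I$, the first term of Eq. (8) has norm at most
$$\gamma_0\|W^{-1/2}\zeta\|\le\sqrt5\,\gamma_0\sigma\|g\|\le\gamma .$$
By Eqs. (2) and (8), the vector $v_t+\zeta$ is therefore within $\gamma$ of $\sum_iw_i\phi_i$, where
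$$w_i=c_{m,i}-\sum_{s<m:\ i\in X_s}a_sc_{s,i}(\sigma L-\omega_{s,i}).$$
Each factor $\sigma L-\omega_{s,i}$ lies in $[0,2\sigma L]$. Also $c_{s,i}\le c_{m,i}$, and $2\sigma L\sum_sa_s\le1$ by Eq. (1). Hence $0\le w_i\le c_{m,i}\le1$. By Eq. (7),
$$\sum_i(1-w_i)\le|X_m|+2\sigma L\sum_{s<m}a_s|X_s|\le4\sigma KL^4+2\sigma KL^3\le M .$$

The total failure probability is at most
$$2KL^2e^{-L/12}+2nL^2e^{-L^2/50}+2Ke^{-L^2/10},$$
which is at most $e^{-L/20}$ when $C$ is large. ∎

### Proof of Lemma 4

The two training sets differ in at most $r$ numbered instances. Whatever its hash value, an instance is sampled at step $s$ in at most $Tp_s+1$ runs. By Eq. (1), the fraction of runs that ever sample a given instance is at most
$$\sum_sp_s+L^2/T\le1/(16R).$$
So at most a fraction $r/(16R)$ of the runs sample a differing instance.

Consider any other run $t$. By induction on $s$, it computes the same matrices on both training sets. It therefore has the same function $b$ and the same factor $F_t$. Eqs. (1) and (2) give $0\le b(z)\le c_m(z)$, so $\|F_t^{-1}b(z)\phi(z)\|\le1$ for every $z\in\mathcal Z$. Its two outputs thus satisfy
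$$\|F_t^{-1}(v_t-v_t')\|\le r. \tag{9}$$

Two Gaussians with covariance $\sigma^2I$ and means at distance at most $r$ have total variation distance at most $r/(2\sigma)$. For the Gaussian ensemble this equals $r/(16R)$. Averaging over $t$ proves the first claim.

For the grid ensemble, let $y,y'$ be the two vectors before rounding. The offsets are spaced $1/J$ apart, so coordinate $k$ of Eq. (3) differs for at most $J|y_k-y_k'|/\sigma+1$ values of $j$. By Eq. (9), the fraction of indices $j$ for which some coordinate differs is at most
$$\frac{\|y-y'\|_1}{\sigma}+\frac KJ\le\frac{R\sqrt K}{\sigma}+\frac KJ\le\frac1{16}.$$
Adding the affected runs gives $1/8$. ∎

### Proof of Theorem 5

Applying $\psi$ cannot increase total variation distance. Part (a) thus follows from Lemmas 2 and 4.

For part (b), call a submodel *good* if it lies within $\gamma$ of $\mathcal D_M(S)$. This notion does not depend on $\psi$ or $\mathcal I$.

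Lemma 3 applies directly to Gaussian submodels. For a fixed grid submodel $(t,j)$, the vector $(\tilde y-y)/\sigma$ is uniform on a centered unit cube, conditionally on the hashes. Lemma 3 therefore applies to it as well. In each case, $6\sigma KL^4$ is the stated value of $M$.

The expected fraction of bad submodels is at most $e^{-L/20}$. By Markov's inequality, this fraction exceeds $1/16$ with probability at most $16e^{-L/20}\le1/(100n)$. Otherwise, stability implies that at least $15/16$ of the submodels on $S$ predict in $\mathcal I$. By Lemma 4, at least $13/16$ do so after any $R$ edits. ∎

### Proof of Corollary 6

For weights $w$, let $(V_w,u_w)$ be the weighted sums and $\theta_w=(\lambda I+V_w)^{-1}u_w$.

First, the prediction is monotone in each single weight. Fix all weights except $w_i$. Let $\theta^0$ be the solution and $H$ the regularized matrix when $w_i=0$. The Sherman–Morrison formula gives
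$$\theta_w=\theta^0+\frac{w_i}{1+w_i\,x_i^\top H^{-1}x_i}\,(y_i-x_i^\top\theta^0)\,H^{-1}x_i,$$
and the fraction is increasing in $w_i$.

Now take any $w$ with deleted weight at most $M$. The weight vectors in the unit cube with the same sums and the same total weight form a polytope. A vertex of this polytope has at most $K+1$ fractional coordinates. Round them one at a time, each in a direction that does not decrease the prediction. The result is an ordinary deletion of at most $M+K+1$ instances, so $x_{\rm te}^\top\theta_w\le\xi_{\rm u}$. Rounding so that the prediction never increases gives $x_{\rm te}^\top\theta_w\ge\xi_{\rm l}$.

Finally, let $(V,u)$ be within $\gamma$ of $(V_w,u_w)$. Then $\|V-V_w\|\le2\gamma\le\lambda/2$, so $\lambda I+V\succeq\lambda I/2$. Its solution $\theta$ satisfies
$$\theta-\theta_w=(\lambda I+V)^{-1}\big(u-u_w-(V-V_w)\theta_w\big).$$
Since $\|\theta_w\|\le nB/\lambda$, we get $\|\theta-\theta_w\|\le(2\gamma/\lambda)(1+2nB/\lambda)\le\delta$. ∎

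### Proof of Corollary 7

Fix the seeds and two training sets within $R$ edits. As long as the earlier answers agree, the next pass uses the same $\phi$ on both. Lemma 4, with radius parameter $PR$, couples its two answers with failure probability at most $1/(8P)$. The final predictions thus have total variation distance at most $1/8$, and Lemma 2 gives part (a).

On $S$, each pass's seed is independent of the choice of its $\phi$. By Lemma 3, all answers lie within $\gamma$ of their polytopes, except with probability $Pe^{-L/20}$. Since $P\le n$, the Markov argument in the proof of Theorem 5 gives part (b). ∎

### Proof of Theorem 8

Put
$$k=\lfloor K/2\rfloor,\qquad \kappa=16\ln(2Q),\qquad u=\lfloor R/(10\kappa)\rfloor .$$
The hypotheses give $k\ge2\kappa$, $k\ge K/3$, $\sqrt K\le k/8$, and $u\ge\max\{1,R/(20\kappa)\}$. It suffices to show that $M>uk/8$. Suppose otherwise.

**The training sets.** Let $\phi$ send the $2k$ instances $(i,b)\in[k]\times\{0,1\}$ to distinct standard basis vectors, and a dummy instance to zero. For $x\in\{0,1\}^k$, let $S_x$ contain $u$ copies of each $(i,x_i)$, padded with dummies to size $n$. Let $\mathcal V_x$ be the set of vectors within distance $1$ of $\mathcal D_M(S_x)$.

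Write $d_H$ for Hamming distance. The sums of $S_x$ and $S_y$ are at $\ell_1$ distance $2u\,d_H(x,y)$. If $\mathcal V_x$ and $\mathcal V_y$ intersect, this distance is at most $2M+2\sqrt K\le uk/2$, so $d_H(x,y)\le k/4$. Hoeffding's inequality then gives, for every $v\in\mathbb R^K$ and uniform $x$,
$$\Pr_x[v\in\mathcal V_x]\le e^{-k/8}. \tag{10}$$

**Nearby executions must share calls.** Let $\psi_x$ equal $+1$ on $\mathcal V_x$ and $-1$ elsewhere. Consider two executions of the certifier:

- on $S_x$, with map $\psi_x$ and interval $\{+1\}$;
- on $S_y$, with the constant map $-1$ and interval $\{-1\}$.

By completeness, each accepts with probability at least $9/10$.

For each execution, the expected number of calls falling in a set defines a measure on $\mathbb R^K$ of mass at most $Q$. Let $\nu$ be the sum of these finitely many measures, over all $x$ and $y$. Let $\alpha_x$ be the $\nu$-density of the first execution's measure, set to zero outside $\mathcal V_x$. Let $\beta_y$ be the density of the second. Define
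$$O(x,y)=\int\min(\alpha_x,\beta_y)\,d\nu .$$

Let $\psi^*$ equal $+1$ where $\alpha_x>\beta_y$ and $-1$ elsewhere. Substituting $\psi^*$ changes the first execution only if it calls a point of $\mathcal V_x$ where $\alpha_x\le\beta_y$. It changes the second only if that execution calls a point where $\alpha_x>\beta_y$. These two probabilities sum to at most $O(x,y)$.

Suppose $d_H(x,y)\le10\kappa$. Then $S_x\cap S_y$ is within $R$ deletions of both sets. By soundness for $\psi^*$, the probabilities that the regressor predicts $+1$ and $-1$ on this common subset sum to at least $2(9/10-1/10)-O(x,y)$. This sum is at most one, so $O(x,y)\ge3/5$.

Choose $x$ uniformly, and obtain $y$ by flipping each coordinate independently with probability $\vartheta=\kappa/k\le1/2$. Markov's inequality gives $d_H(x,y)\le10\kappa$ with probability at least $9/10$. Hence
$$\mathbb E\,O(x,y)\ge0.54. \tag{11}$$

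**They cannot share enough calls.** Fix $v$ and put $\rho=1-2\vartheta$, $F(x)=\sqrt{\alpha_x(v)}$, and $G(y)=\sqrt{\beta_y(v)}$. By Cauchy–Schwarz and hypercontractivity,
$$\mathbb E\min(\alpha_x(v),\beta_y(v))\le\mathbb E\,F(x)G(y)\le\|F\|_{1+\rho^2}\|G\|_2 .$$
By Eq. (10), $F$ is supported on a set of measure at most $e^{-k/8}$. Also
$$\frac1{1+\rho^2}-\frac12\ge\frac{1-\rho^2}4\ge\frac\vartheta2 .$$
Hölder's inequality therefore gives $\|F\|_{1+\rho^2}\le e^{-\kappa/16}\|F\|_2$. Integrating over $v$ and applying Cauchy–Schwarz once more,
$$\mathbb E\,O(x,y)\le e^{-\kappa/16}\Big(\mathbb E_x\!\int\alpha_x\,d\nu\Big)^{1/2}\Big(\mathbb E_y\!\int\beta_y\,d\nu\Big)^{1/2}\le Qe^{-\kappa/16}=\tfrac12 .$$
This contradicts Eq. (11). ∎

### Proof of Theorem 9

We reduce from deciding whether a graph has a cut of size at least $k$, using the cut-norm encoding of [AN06]. Let $D$ have one column per vertex. For each edge $\{a,b\}$, give it the two rows $e_a-e_b$ and $e_b-e_a$. Then $\mathbf 1^\top D=0$. For a Boolean vector $v$, the maximum of $u^\top Dv$ over Boolean $u$ is the size of the cut defined by $v$.

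Let $d$ be the total number of rows and columns of $D$, so that $\|D\|\le d$. Put $\eta=1/(8d^3)$. Create the following instances, with features in $\mathbb R^d$:

- for row $i$, feature vector $(e_i,0)$ and label $0$;
- for column $j$, feature vector $(-\eta De_j,\,e_j)$ and label $4/\eta$.

Pad with zero instances until $n\ge d^{1/\varepsilon}$. These do not affect any fit. Take $x_{\rm te}=(\mathbf 1,0)$. Its inner product is $1$ with each row instance and $0$ with each column instance.

The Gram matrix of the nonzero instances is $I+E$, where
$$E=\begin{pmatrix}0&-\eta D\\-\eta D^\top&\eta^2D^\top D\end{pmatrix},\qquad\|E\|\le2\eta d\le1 .$$
Let Boolean vectors $u$ and $v$ indicate the retained row and column instances. Let $E'$ be $E$ with the rows and columns of deleted instances set to zero. The dual formula for ridge regression gives the prediction
$$\frac4\eta\,(u,0)^\top(2I+E')^{-1}(0,v).$$
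By the Neumann series, $(2I+E')^{-1}=I/2-E'/4+N$ with $\|N\|\le\|E'\|^2/4\le\eta^2d^2$. The first term contributes zero and the second contributes $u^\top Dv$. Since $\|u\|\|v\|\le d/2$, the third contributes at most $2\eta d^3=1/4$ in absolute value.

Set $\xi=k-1/2$. If every cut has size at most $k-1$, every subset predicts at most $\xi-1/4$. If some cut has size at least $k$, deleting at most $d$ instances gives a prediction at least $\xi+1/4$. ∎
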